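# How Many Operating Points Must Share a Lyapunov Matrix? A Sharp Threshold for Provably-Stable Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Some predictive and Neural Network (NN)-based controllers compute a separate quadratic Lyapunov function at each operating point. However, such functions do not imply stability, while a single function valid at all points may not exist. This paper determines how much sharing is needed. Suppose that any $k$ states of a continuous closed loop on a compact subset of $\mathbb R^n$ admit a quadratic norm that contracts by the factor $1-\varepsilon$ at those states. It is shown that the least $k$ which forces asymptotic stability is, up to absolute constants,
$$\min\Big\{n^2,\ n\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\Big\}.$$
A common Lyapunov matrix, in contrast, can fail to exist for $k$ of order $\min\{n^2,n/\varepsilon^2\}$. The threshold is also determined under a bound on the condition number, and an explicit tracking bound is given for an inexact NN in the loop.

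## 1. Introduction

A quadratic Lyapunov function is easy to compute, but one such function is often too restrictive for a nonlinear system. One remedy is to use several functions and to control how their values change at switching instants [2]. A different approach is taken by Li, Swensen, and Hosseinzadeh [1]. At each state, they optimize a Lyapunov matrix together with the input, subject to a decrease condition at that state only, and then train a NN to imitate the solution. As Remark 1 below shows, this condition does not imply stability. It is thus natural to ask how many states one matrix has to serve.

In this context, the classical answer is Helly's theorem, which requires about $n^2/2$ states. This count underlies scenario-based design [3] and data-driven stability analysis [4]. The closest result is that of [5], where $n(n+1)/2$ constraints are shown to determine the solution of a sampled quadratic Lyapunov problem; note that this count does not benefit from a stability margin. Spectral sparsification [6, 7, 8] does benefit from one. Applied directly, it excludes periodic orbits with $O(n/\varepsilon^2)$ states, or with $O(n/\varepsilon)$ states if it is applied to an iterate of the closed loop. No-dimensional Helly theorems (see, e.g., [9]) use few constraints; however, their errors are additive, and do not control ratios of Lyapunov values for ill-conditioned matrices.

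To the best of our knowledge, the Helly number of stability itself has not been studied. This paper proves that it has order
$$\Psi(n,\varepsilon,\kappa)=\min\Big\{n^2,\ \ n\sqrt{\frac{\log(1/\varepsilon)}{\varepsilon}},\ \ \frac{\log\kappa}{\varepsilon}\Big\},\tag{1}$$
where $\varepsilon$ is the contraction margin and $\kappa^2$ bounds the condition number of the matrices. No such bound is imposed in the optimization problem of [1], which corresponds to $\kappa=\infty$.

The key contributions are: i) proving that $O(\Psi)$ states suffice, where the middle term of (1) is the substantial part; ii) constructing ReLU controllers which show that (1) is sharp, logarithm included; iii) showing that the threshold cannot be reached through a common Lyapunov matrix; and iv) bounding the tracking error under linearization and training errors.

Section 2 formulates the problem. Sections 3 and 4 prove the upper and lower bounds, respectively. Section 5 treats NN-based control, and Section 6 gives concluding remarks.

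**Notation.** The Euclidean norm is $\|\cdot\|$. For $P\succ0$ and a vector or matrix $U$, we let $\|U\|_P^2=\operatorname{tr}(U^\top PU)$. For $\kappa\in[1,\infty]$, $\mathcal P_\kappa$ is the set of $P\succ0$ with $\lambda_{\max}(P)\le\kappa^2\lambda_{\min}(P)$. The constants $c,C,C_0$, and those in $O(\cdot)$, are positive and absolute.

## 2. Problem Statement

Consider the affine nonlinear system
$$x(t+1)=f(x(t))+g(x(t))u(t),\tag{2}$$
with operating region $\mathcal X\subseteq\mathbb R^n$, and with the desired steady state and input at the origin. At the state $x$, the scheme of [1] solves
$$\min_{u,\ P\succ0}\ \|x^+\|_{Q_x}^2+\|u\|_{Q_u}^2+\|x\|_P^2\quad\text{subject to}\quad\|x^+\|_P-\|x\|_P\le-\theta\|x\|,\tag{3}$$
where $x^+=\frac{\partial f}{\partial x}(x)\,x+g(x)u$ and $\theta>0$.

**Remark 1.** Let $f(x)=2Rx$, where $R$ is the planar rotation by $\pi/2$, and let $g=Q_x=I$ and $Q_u=3I$. The first two terms of (3) are minimized by $u=-f(x)/4$, which gives $x^+=\frac32Rx$. The third term is at least $\theta^2\|x\|^2$. This input is feasible together with the matrix having eigenvalue $(\theta+\frac32\mu)^2$ along $x$ and $\mu^2$ along $Rx$, and the cost tends to its infimum as $\mu\downarrow0$. Hence, for every $\theta$, arbitrarily accurate solutions of (3) yield $\|x(t)\|=(3/2)^t\|x(0)\|$. The proof of [1, Theorem 2] assumes that the infimum is attained, and compares the matrix chosen at time $t+1$ with the one chosen at time $t$, which need no longer be feasible.

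Since $P$ can be rescaled, the constraint in (3) expresses only strict decrease. We therefore measure decrease in a scale-free way. A matrix $P\succ0$ *certifies* a transition $(x,y)$, from $x$ to $y$, with margin $\varepsilon\in(0,1/2]$ if
$$\|y\|_P\le(1-\varepsilon)\|x\|_P.$$
A family of transitions is *$(k,\varepsilon,\kappa)$-certified* if every subfamily with at most $k$ members is certified by a single $P\in\mathcal P_\kappa$. The matrices of different subfamilies may be unrelated. A map $F$ is $(k,\varepsilon,\kappa)$-certified if its transitions $(x,F(x))$, $x\in\mathcal X$, are.

**Problem 1.** Find the least positive integer $k=k^*(n,\varepsilon,\kappa)$ with the following property. For every compact $\mathcal X\subset\mathbb R^n$ containing the origin, the iterates of every continuous $(k,\varepsilon,\kappa)$-certified closed loop $F:\mathcal X\to\mathcal X$ converge to the origin uniformly on $\mathcal X$.

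A certified map fixes the origin, so uniform convergence and continuity also give Lyapunov stability.

## 3. Stability from Shared Lyapunov Matrices

We look for a small set of transitions of a non-convergent orbit that no matrix certifies. A stretch of $\ell\approx\varepsilon^{-1}\log(1/\varepsilon)$ transitions contracts by a large power of $\varepsilon$. If each stretch spans $D$ dimensions, one expects $n/D$ stretches to span the space, and each to be determined by $\min\{D^2,\ell\}$ of its transitions. The product is at most $n\sqrt\ell$. The difficulty is that stretches are only approximately low-dimensional, with different dimensions at different accuracies.

### 3.1. Selection of Transitions

We use the following extension of the Batson–Spielman–Srivastava theorem [6].

**Lemma** ([7, Theorem 3]). *Given finitely many $N\times N$ matrices $B_t\succeq0$ with sum $B$, there are weights $w_t\ge0$, of which $O(N)$ are nonzero, such that $B\preceq\sum_tw_tB_t\preceq2B$.*

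First, we treat a single stretch that lies close to a subspace.

**Lemma 1.** *Let $u_s=h_s+v_s$ for $0\le s\le\ell$, where the $h_s$ lie in a subspace of dimension $r$. There is a set $S\subseteq\{0,\dots,\ell-1\}$ with $|S|\le r(r+1)/2+1$ such that every $P\succ0$ with $\|u_s\|_P\le\|u_{s+1}\|_P$ for all $s\in S$ satisfies*
$$\max_s\|u_s\|_P^2\le8(\ell+1)^4\Big(\|u_\ell\|_P^2+\max_s\|v_s\|_P^2\Big).$$

*Proof.* With $H_s=h_sh_s^\top$, summation by parts gives
$$\sum_{s=0}^{\ell}H_s=(\ell+1)H_\ell+\sum_{s=0}^{\ell-1}(s+1)(H_s-H_{s+1}).$$
By Carathéodory's theorem, the weights $s+1$ can be replaced by non-negative weights with the same total $\ell(\ell+1)/2$, supported on a set $S$ of the stated size.

Let $h=\max_s\|h_s\|_P$ and $v=\max_s\|v_s\|_P$. For $s\in S$ we have $\|h_s\|_P\le\|h_{s+1}\|_P+2v$, and hence $\|h_s\|_P^2-\|h_{s+1}\|_P^2\le4vh$. Taking the trace of the identity against $P$ yields
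$$h^2\le(\ell+1)\,h\,(\|u_\ell\|_P+v)+2\ell(\ell+1)vh.$$
Thus $\max_s\|u_s\|_P\le h+v\le2(\ell+1)^2(\|u_\ell\|_P+v)$. ∎

The next lemma is an unweighted variant of the lower barrier argument of [6]; see also [8].

**Lemma 2.** *Let $M\succ0$, and let $v_i^\top M^{-1}v_i\le1$ for $i=1,\dots,N$. For every integer $r\ge1$, there is a set $S$ with $|S|\le r$ such that*
$$\sum_{i=1}^Nv_iv_i^\top\preceq\Big(1+\frac{3N}r\Big)\Big(M+\sum_{i\in S}v_iv_i^\top\Big).$$

*Proof.* Let $\zeta=1/(3N)$, $B=M+\sum_{i\in S}v_iv_i^\top$, and $R=\sum_{i\notin S}v_iv_i^\top$. We enlarge $S$ one index at a time. With $j=|S|$, we maintain
$$B-j\zeta R\succ0,\qquad\Phi:=\operatorname{tr}\big(R(B-j\zeta R)^{-1}\big)\le N.$$
This holds for $j=0$. The eigenvalues $\mu$ of $R(B-j\zeta R)^{-1}$ lie in $[0,N]$. Hence $G=(B-(j+1)\zeta R)^{-1}\succ0$, and $RG$ has eigenvalues $\mu/(1-\zeta\mu)$. It follows that
$$\operatorname{tr}(RG)\le2N,\qquad\operatorname{tr}(RG)\le\Phi+\zeta\operatorname{tr}\big((RG)^2\big).$$
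Over $i\notin S$, the numbers $v_i^\top GRGv_i$ sum to $\operatorname{tr}((RG)^2)$, and the numbers $1+v_i^\top Gv_i$ sum to at most $3N$. So some $i\notin S$ satisfies
$$\frac{v_i^\top GRGv_i}{1+v_i^\top Gv_i}\ge\zeta\operatorname{tr}\big((RG)^2\big).$$
By the Sherman–Morrison formula, adding $v_iv_i^\top$ to $B$ lowers $\operatorname{tr}(RG)$ by the left-hand side, which restores the invariant. Removing $v_iv_i^\top$ from $R$ preserves it.

After $r$ steps, or when no index is left, $R\preceq(3N/r)B$. The selected terms sum to at most $B$. ∎

We now show that $O(n/D)$ matrices of a family dominate the whole family, once a part of rank less than $D$ is removed from each member. Sparsifiers of sublinear size without such a removal are studied in [10]; their size depends on the family.

**Lemma 3.** *Let $\Lambda\ge8$, let $D\in[1,\Lambda]$ be an integer, and let $U_b$ be matrices with $n$ rows and at most $\Lambda n$ columns in total. There are a set $\mathcal K$ with $|\mathcal K|\le15n/D$ and matrices $T_b$ such that $\operatorname{rank}(U_b-T_b)<D$, $T_bT_b^\top\preceq U_bU_b^\top$, and*
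$$\sum_bT_bT_b^\top\preceq\Lambda^{-8}\sum_bU_bU_b^\top+\Lambda^4\sum_{b\in\mathcal K}U_bU_b^\top.\tag{4}$$

*Proof.* If $D>n$, take $T_b=0$ and $\mathcal K=\emptyset$. Otherwise, let $A=\sum_bU_bU_b^\top$ and work in the range of $A$. Start with $\mathcal K'=\emptyset$, and let
$$M=\Lambda^{-12}A+\sum_{b\in\mathcal K'}U_bU_b^\top.$$
While some $U_b^\top M^{-1}U_b$ has at least $D$ eigenvalues above $\Lambda$, add $b$ to $\mathcal K'$. This index is new, since members of $\mathcal K'$ have all eigenvalues at most $1$. Each step multiplies $\det M$ by at least $\Lambda^D$, and $\Lambda^{-12}A\preceq M\preceq\Lambda A$ throughout. So there are at most $13n/D$ steps.

At the end, let $\Pi_b$ be the spectral projection of $U_b^\top M^{-1}U_b$ onto the eigenvalues above $\Lambda$, and set $T_b=U_b(I-\Pi_b)$. The first two properties of $T_b$ are immediate, and each column $v$ of $T_b$ satisfies $v^\top(\Lambda M)^{-1}v\le1$.

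Apply Lemma 2 to all these columns with $r=\lceil n/D\rceil\le2n/D$, and let $\mathcal K''$ index the matrices containing a selected column. Since $1+3\Lambda D\le4\Lambda^2$,
$$\sum_bT_bT_b^\top\preceq4\Lambda^2\Big(\Lambda M+\sum_{b\in\mathcal K''}U_bU_b^\top\Big).$$
This gives (4) with $\mathcal K=\mathcal K'\cup\mathcal K''$. ∎

### 3.2. Theoretical Analysis

For a sufficiently large $C$, let
$$K(n,\varepsilon,\kappa)=\min\Big\{\frac{n(n+1)}2,\ \Big\lceil Cn\sqrt{\frac{\log(1/\varepsilon)}\varepsilon}\,\Big\rceil,\ \Big\lceil\frac{\log(2\kappa)}\varepsilon\Big\rceil\Big\}.$$

**Theorem 1 (Backward Orbits).** *Let $y_0,y_1,\ldots\in\mathbb R^n$ be bounded and not all zero. Then the transitions $(y_{t+1},y_t)$, $t\ge0$, are not $(K(n,\varepsilon,\kappa),\varepsilon,\kappa)$-certified.*

*Proof.* We treat the three terms of $K$ separately. If any $k\ge\log(2\kappa)/\varepsilon$ consecutive transitions were certified in $\mathcal P_\kappa$, then $\|y_t\|\le\frac12\|y_{t+k}\|$ for all $t$. This contradicts boundedness and settles the third term.

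For the other two terms we may assume that the $y_t$ span $\mathbb R^n$. Let
$$\beta=e^{-\varepsilon/3},\qquad z_t=\beta^ty_t,\qquad\Sigma=\sum_{t\ge0}z_tz_t^\top\succ0.$$
If $P$ certifies $(y_{t+1},y_t)$, then $\|z_t\|_P\le\beta^2\|z_{t+1}\|_P$. The series $\sum_t(z_tz_t^\top-\beta^4z_{t+1}z_{t+1}^\top)$ dominates $(1-\beta^4)\Sigma$, so some partial sum is positive definite. By Carathéodory's theorem for cones, this sum is a non-negative combination of at most $n(n+1)/2$ terms. No $P\succ0$ certifies the corresponding transitions, which settles the first term.

For the middle term we may assume that $\varepsilon$ is below an absolute constant, since a certificate remains valid for smaller margins. Set
$$\ell=\Big\lceil\frac{100}\varepsilon\log\frac1\varepsilon\Big\rceil,\quad J=\lceil\log_4\ell\rceil,\quad L=(J+2)\ell,\quad\Lambda=\ell^6,\quad\Theta=\Lambda^7,\quad\eta=\beta^{2\ell}.$$
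For small $\varepsilon$ we have $\eta\le\varepsilon^{66}\le\Lambda^{-9}$. Also, $\Lambda$ exceeds each of $8(\ell+1)^5$, $8(L+1)$, $2^J$, and $C_0(J+2)(\ell+1)$, with $C_0$ as in Step 1.

*Step 1: Reduction to $O(n)$ stretches.* Choose $t_{\max}$ with $\sum_{t\le t_{\max}}z_tz_t^\top\succeq\Sigma/2$. Apply the cited lemma to the $2n\times2n$ block-diagonal matrices
$$z_tz_t^\top\oplus\sum_{s=0}^Lz_{t+s}z_{t+s}^\top,\qquad t\le t_{\max}.$$
This gives at most $C_0n$ times $t_i$ with weights $w_i>0$. The first weighted block sum is at least $\Sigma/2$, and the second is at most $2(L+1)\Sigma$. Therefore, the vectors $u_{i,s}=\sqrt{w_i}\,\beta^sz_{t_i+s}$ satisfy
$$0\prec\sum_i\sum_{s=0}^L\beta^{-2s}u_{i,s}u_{i,s}^\top\preceq\frac\Lambda2\sum_iu_{i,0}u_{i,0}^\top.\tag{5}$$
Moreover, certifying the transition $(y_{t_i+s+1},y_{t_i+s})$ implies
$$\|u_{i,s}\|_P\le\beta\|u_{i,s+1}\|_P.\tag{6}$$

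*Step 2: Levels.* A *window* is a pair $b=(i,p)$ with $0\le p\le J+1$. Let $U_b$ have the columns $u_{i,p\ell},\dots,u_{i,(p+1)\ell}$. There are at most $\Lambda n$ columns in total. For $p\le J$, write $b^+=(i,p+1)$.

Set $T_b^0=U_b$, and let $\mathcal K_0$ consist of the windows $(i,0)$. For $j=1,\dots,J$, apply Lemma 3 to the family $T_b^{j-1}$ with $D=2^j$, obtaining $\mathcal K_j$ and $T_b^j$. For $0\le j\le J$, we then have
$$|\mathcal K_j|=O(n2^{-j}),\qquad\operatorname{rank}(U_b-T_b^j)<2^{j+1},\qquad T_b^j(T_b^j)^\top\preceq U_bU_b^\top.$$
Set $T_b^j=0$ for $j>J$. Define the level of a window by
$$\nu(i,p)=\max\Big(\{0\}\cup\{\,j+2-(p-p'):\ (i,p')\in\mathcal K_j,\ p'\le p\,\}\Big).$$
Thus $\nu\le J+2$, $\nu(b)\le\nu(b^+)+1$, and $\nu\ge j+2$ on $\mathcal K_j$.

*Step 3: Selection.* In a window $b$ of level $\nu$, we select transitions as follows.

- If $\nu=0$, select none.
- If $\nu>J$, select all $\ell$ transitions.
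- If $1\le\nu\le J$, apply Lemma 1 twice with the splitting $U_b=(U_b-T_b^\nu)+T_b^\nu$: once to the columns themselves, and once after multiplying column $s\in\{0,\dots,\ell\}$ by $\beta^s$. Select the union of the two sets.

In each case, at most $4^{\nu+1}$ transitions are selected. Charge each window of positive level to a member of some $\mathcal K_j$ that attains the maximum defining its level. The total number selected is then at most
$$\sum_{j=0}^J|\mathcal K_j|\sum_{q\ge0}4^{j+3-q}=O(n2^J)=O(n\sqrt\ell).$$
Note that the selection does not depend on $P$.

*Step 4: Contradiction.* Suppose that $P\succ0$ certifies all selected transitions. Let $a_b$ and $a_b'$ be the squared $P$-norms of the first and last columns of $U_b$, and let $\tau_b=\|T_b^{\nu(b)}\|_P^2$. Every window satisfies
$$\|U_b\|_P^2\le\Lambda(a_b'+\tau_b),\qquad a_b\le\Lambda(\eta a_b'+\tau_b).\tag{7}$$
For $\nu=0$ this holds because $\tau_b=\|U_b\|_P^2$. For $\nu>J$ it follows from (6). For the other levels, (6) supplies the hypothesis of both applications of Lemma 1, and these give the two inequalities.

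Define
$$E_j=\sum_b\|T_b^j\|_P^2,\qquad E=\sum_{j=0}^J\Theta^jE_j,\qquad W=\sum_b\Theta^{\nu(b)}a_b'.$$
Then $E>0$ and $\sum_b\Theta^{\nu(b)}\tau_b\le E$.

For windows with $p\le J$ we have $a_b'=a_{b^+}$ and $\nu(b)\le\nu(b^+)+1$. By (7), they contribute at most $\Theta\Lambda(\eta W+E)$ to $W$. By (5), the windows with $p=J+1$ contribute at most
$$\Theta^{J+2}\sum_i\|u_{i,L}\|_P^2\le(\Theta\eta)^{J+2}\Lambda E_0\le\Lambda E.$$
Since $\Theta\Lambda\eta\le1/2$, we obtain $W\le4\Theta\Lambda E$. The first inequality of (7) now gives $\sum_b\Theta^{\nu(b)}\|U_b\|_P^2\le5\Theta\Lambda^2E$. As $b\in\mathcal K_j$ requires $j\le\nu(b)-2$, it follows that
$$\sum_{j=0}^J\Theta^j\sum_{b\in\mathcal K_j}\|U_b\|_P^2\le2\Theta^{-2}\cdot5\Theta\Lambda^2E=10\Lambda^{-5}E.\tag{8}$$

On the other hand, each $u_{i,s}$ belongs to at most two windows. So (5) and (4) imply
$$E_0\le\Lambda\sum_{b\in\mathcal K_0}\|U_b\|_P^2,\qquad E_j\le\Lambda^{-8}E_{j-1}+\Lambda^4\sum_{b\in\mathcal K_j}\|U_b\|_P^2\quad(1\le j\le J).$$
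Summing with the weights $\Theta^j$ and using (8) yields $E\le\Lambda^{-1}E+10\Lambda^{-1}E<E$, a contradiction. ∎

**Theorem 2 (Stability).** *We have $k^*(n,\varepsilon,\kappa)\le K(n,\varepsilon,\kappa)$.*

*Proof.* Let $F$ be as in Problem 1, with $k=K$. The compact sets $F^t(\mathcal X)$ are nested, and their intersection $\Omega$ satisfies $F(\Omega)=\Omega$. Hence every point of $\Omega$ has an infinite backward orbit in $\Omega$. By Theorem 1, $\Omega=\{0\}$. By compactness, $F^t(\mathcal X)$ eventually lies in any given neighborhood of the origin. ∎

## 4. Worst-Case Controllers

This section constructs controllers for the plant $x(t+1)=u(t)$, which satisfies all assumptions of [1]. The region $\mathcal X$ is the closed ball of radius $2$.

It suffices to specify finitely many transitions $(x_t,y_t)$ in $\mathcal X$, with distinct $x_t\neq0$, that are $(k,\varepsilon,\kappa)$-certified with strict inequalities. Indeed, for small $r>0$, the ReLU network
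$$u=F(x)=\sum_t\max\{0,\,1-\|x-x_t\|_1/r\}\,y_t\tag{9}$$
maps $\mathcal X$ into itself and $x_t$ to $y_t$. Only finitely many certificates are involved, so $F$ is also $(k,\varepsilon,\kappa)$-certified when $r$ is small.

### 4.1. Periodic Orbits

The basic orbit runs like a two-digit counter. A quadratic form can follow any slowly varying profile along it.

**Lemma 4.** *Let $d\ge2$, $\alpha>0$, and $\omega:=\alpha d^2\le\frac14\log d$. Let $e_1,\dots,e_d,e_1',\dots,e_d'$ be an orthonormal basis of $\mathbb R^{2d}$, and set $x_{(i-1)d+j}=e_i-e_j'$. Suppose that $V_1,\dots,V_{d^2}$ satisfy $\min_tV_t=2$ and $|\log V_{t+1}-\log V_t|\le\alpha$. Then there is a matrix $P$ with $e^{-8\omega}I\preceq P\preceq e^{8\omega}I$ and $\|x_t\|_P^2=V_t$ for all $t$.*

*Proof.* Write $V_{ij}=V_{(i-1)d+j}\in[2,2e^\omega]$. Set
$$p_i=V_{i1}-1\in[1,e^{2\omega}],\qquad c_i=\tfrac12\sum_j(V_{i1}-V_{ij})e_j'.$$
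Since $|V_{i1}-V_{ij}|\le V_{i1}(e^{\omega/d}-1)\le2V_{i1}\omega/d$, we have $\|c_i\|^2\le V_{i1}^2\omega^2/d$. Using $V_{i1}\le2p_i$, $V_{i1}\le2e^\omega$, and $d\ge e^{4\omega}$, we get
$$\|c_i\|^2/p_i\le4\omega^2e^{-3\omega}\le\tfrac12\min\{\omega,1\}\le1-e^{-\omega}.$$
Hence $\rho_i:=(p_i-\|c_i\|^2)^{1/2}$ lies in $[e^{-\omega},e^\omega]$.

Define $Ge_i=\rho_ie_i+c_i$, $Ge_j'=e_j'$, and $P=G^\top G$. Then
$$\|e_i-e_j'\|_P^2=p_i+1-(V_{i1}-V_{ij})=V_{ij}.$$
Finally, $G=\operatorname{diag}(\rho_1,\dots,\rho_d,1,\dots,1)(I+N)$, where $Ne_i=c_i$ and $Ne_j'=0$. We have $(I+N)^{-1}=I-N$ and $\|I\pm N\|\le1+2\omega e^\omega\le e^{3\omega}$. So the singular values of $G$ lie in $[e^{-4\omega},e^{4\omega}]$. ∎

**Theorem 3 (Sharp Threshold).** *There are absolute constants $c,C'>0$ such that, for all $n\ge1$, $\varepsilon\in(0,1/2]$, and $\kappa\in[2,\infty]$,*
$$c\,\Psi(n,\varepsilon,\kappa)\le k^*(n,\varepsilon,\kappa)\le C'\,\Psi(n,\varepsilon,\kappa).$$

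*Proof.* The upper bound is Theorem 2. For the lower bound, let $\alpha=4\varepsilon$, and suppose that integers $d\ge2$ and $q\ge1$ satisfy
$$2qd\le n,\qquad16\varepsilon d^2\le\log d,\qquad36\varepsilon qd^2\le\log\kappa.\tag{10}$$
Place $q$ copies of the sequence of Lemma 4 in orthogonal subspaces, and concatenate them into one cycle of length $m=qd^2$.

Let $S$ be any set of at most $m/2$ of its transitions. Let $\log V_t$ decrease by $\alpha$ along each transition in $S$, and increase by $\alpha|S|/(m-|S|)\le\alpha$ along each other transition. The increments sum to zero, so $V$ is well defined on the cycle.

Apply Lemma 4 to each copy after rescaling its profile, and then undo the rescaling. The scale factors differ by at most $e^{\alpha m}$. We obtain a block-diagonal $P$ with $\|x_t\|_P^2=V_t$ and condition number at most $e^{16\omega+\alpha m}\le e^{68\varepsilon m}\le\kappa^2$. On unused coordinates, we repeat one of its eigenvalues. Along $S$, the $P$-norm contracts by $e^{-2\varepsilon}<1-\varepsilon$. The controller (9) has a nonzero periodic orbit, and so $k^*\ge m/2$.

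It remains to choose $d$ and $q$. For $n\ge4$ and $\varepsilon$ below an absolute constant, let $d_*=\frac18\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ and
$$d=\Big\lfloor\min\Big\{\frac n2,\ d_*,\ \sqrt{\frac{\log\kappa}{36\varepsilon}}\Big\}\Big\rfloor\ge2,\qquad q=\Big\lfloor\min\Big\{\frac n{2d},\ \frac{\log\kappa}{36\varepsilon d^2}\Big\}\Big\rfloor\ge1.$$
We have $16\varepsilon d_*^2=\frac14\log(1/\varepsilon)\le\log d_*$, and $d^{-2}\log d$ decreases on $[2,\infty)$. Thus (10) holds. Moreover,
$$m\ge c\min\{nd,\ \varepsilon^{-1}\log\kappa\},\qquad n\sqrt{\varepsilon^{-1}\log\kappa}\ge\min\{n^2,\ \varepsilon^{-1}\log\kappa\}.$$
Hence $m$ is at least a constant multiple of $\Psi$.

In the remaining cases, $\Psi=O(\min\{n,\varepsilon^{-1}\log\kappa\})$. Let $m=\lfloor\min\{n,\log\kappa/(2\varepsilon)\}\rfloor$. If $m\le1$, then $k^*\ge1$ suffices. Otherwise, use the cycle through $m$ coordinate vectors, and realize the same profiles $V$ by diagonal matrices. Their condition number is at most $e^{\alpha m}\le\kappa^2$. ∎

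### 4.2. Absence of a Common Lyapunov Matrix

The following theorem shows that the hypothesis of Theorem 2 is weaker than quadratic stability.

**Theorem 4.** *Let $n\ge128$, $\varepsilon\le1/16$, and $k\le c\min\{n^2,n/\varepsilon^2\}$. There is a continuous $(k,\varepsilon,\infty)$-certified map $F:\mathcal X\to\mathcal X$ for which no $P\succ0$ satisfies $\|F(x)\|_P\le\|x\|_P$ on all of $\mathcal X$.*

*Proof.* Let $d\ge64$ be the largest power of two not exceeding $\min\{n/2,1/(4\varepsilon^2)\}$, and let $H$ be a Hadamard matrix of order $d$. Set
$$q=\lfloor n/(2d)\rfloor,\qquad h=d^{-1/2}\in[2\varepsilon,1/8],\qquad\mu^2=2(1+2h).$$
Take orthogonal copies of $\mathbb R^{2d}$, indexed by $a\in\mathbb Z/q\mathbb Z$, with orthonormal bases $e_{a,i},e_{a,j}'$. For $x_{aij}=e_{a,i}+H_{ij}e_{a,j}'$, prescribe
$$x_{aij}\mapsto\mu e_{a+1,i},\qquad-x_{aij}\mapsto\mu e_{a+1,j}'.$$

Let $P\succ0$ have diagonal blocks $P_a$. Since $\|H\|=\sqrt d$, the squared $P$-norms of the initial points sum to at most $2d(1+h)\sum_a\operatorname{tr}P_a$. Those of their images sum to $2d(1+2h)\sum_a\operatorname{tr}P_a$. Hence no common matrix exists.

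Now let $\gamma=d/900$, and select at most $q\gamma^2/2$ transitions. This number has order $\min\{n^2,n/\varepsilon^2\}$. In each copy, the selected pairs $(i,j)$ form a bipartite graph. At least half of these graphs have at most $\gamma^2$ edges; call them *light*.

Every nonempty subgraph of a light graph has a vertex of degree at most $\gamma$. So a light graph can be oriented with out-degrees at most $\gamma$. With orthonormal vectors $\xi_v$ indexed by its vertices, consider the vectors
$$\frac1{\sqrt3}\Big(\xi_v+\gamma^{-1/2}\sum_{v\to w}H_{vw}\xi_w\Big),$$
where $H_{vw}$ is the sign of the edge. Their squared norms are at most $2/3$. As the graph is bipartite, their inner product across an edge is $H_{vw}/(3\sqrt\gamma)=10hH_{vw}$.

Let $P_a\succ0$ be their Gram matrix with the diagonal raised to $1$. The selected points of a light copy then have squared norm $2(1+10h)$. For the other copies, take $P_a=I$.

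The squared contraction ratio $r_a$ of the selected transitions leaving copy $a$ is $(1+2h)/(1+10h)$ for light copies, and $1+2h$ otherwise. Its geometric mean satisfies
$$\bar r\le\frac{1+2h}{\sqrt{1+10h}}\le1-h<(1-\varepsilon)^2.$$
Multiply the blocks by factors $s_a>0$ with $s_{a+1}=s_a\bar r/r_a$, and use the identity on unused coordinates. All ratios become $\bar r$, and (9) gives the required map. ∎

**Remark 2.** For instance, let $\kappa=\infty$ and $\varepsilon=n^{-1/2}$. Stability is forced once $k$ reaches order $n^{5/4}\sqrt{\log n}$, and not before. A common Lyapunov matrix can still fail to exist when $k$ has order $n^2$.

## 5. NN-Based Control

Let $u^*(x)$ be a nominal control law, and let $\hat F(x)=\frac{\partial f}{\partial x}(x)\,x+g(x)u^*(x)$ be its one-step prediction. As in [1], let $\delta$ bound $\|f(x)-\frac{\partial f}{\partial x}(x)\,x\|$ on $\mathcal X$, and let a NN reproduce $u^*$ with error at most $\overline{\Delta u}$. With the NN in the loop, system (2) satisfies
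$$\|x(t+1)-\hat F(x(t))\|\le\Delta:=\delta+\overline{\Delta u}\,\sup_{\mathcal X}\|g\|$$
whenever $x(t)\in\mathcal X$. Here $\mathcal X$ is any set containing a nonzero state, and no continuity of $u^*$ is assumed.

### 5.1. Theoretical Analysis

**Theorem 5 (Tracking Error).** *Let $\kappa<\infty$, and let $\hat F$ be $(k,\varepsilon,\kappa)$-certified with $k\ge K(n,\varepsilon/4,\kappa)$. If $x(0),\dots,x(T-1)\in\mathcal X$, then*
$$\|x(T)\|\le\kappa\max\Big\{\Big(1-\frac\varepsilon4\Big)^T\|x(0)\|,\ \frac{2\kappa\Delta}\varepsilon\Big\}.$$

*Proof.* First, consider a path $\xi_0,\dots,\xi_N$ with $\xi_0\ne0$ whose transitions are $(k,\varepsilon/4,\kappa)$-certified. We claim that
$$\|\xi_N\|\le\kappa\|\xi_0\|.\tag{11}$$
Otherwise, $\|\xi_0\|_P\le\|\xi_N\|_P$ for every $P\in\mathcal P_\kappa$. Replacing $\xi_N$ by $\xi_0$ then preserves all certificates and closes the path into a cycle. Traversing this cycle backward contradicts Theorem 1.

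We may assume $\Delta>0$, the case $\Delta=0$ being a limit. Let $\sigma=2\kappa\Delta/\varepsilon$, and let $\tilde x=\max\{1,\sigma/\|x\|\}\,x$ for $x\ne0$. A vector of length at most $\Delta$ has $P$-norm at most $\frac\varepsilon2\|\tilde x\|_P$ for every $P\in\mathcal P_\kappa$. So if such a $P$ certifies $\hat F$ at $x(t)$, then
$$\|x(t+1)\|_P\le(1-\varepsilon/2)\|\tilde x(t)\|_P\le(1-\varepsilon/4)^2\|\tilde x(t)\|_P.$$
For $x(t)=0$ we have $\hat F(0)=0$, and the same holds with any vector $\tilde x(t)$ of length $\sigma$.

Let $t_0$ be the last time before $T$ with $\|x(t_0)\|<\sigma$, or $t_0=0$ if there is none. The path
$$\xi_0=\tilde x(t_0),\qquad\xi_s=(1-\varepsilon/4)^{-s}x(t_0+s)\quad(1\le s\le T-t_0)$$
is $(k,\varepsilon/4,\kappa)$-certified. Either $\|\xi_0\|=\sigma$, or $t_0=0$ and $\xi_0=x(0)$. In both cases, (11) gives the claim. ∎

### 5.2. Region of Attraction

Suppose that $\mathcal X$ contains the closed ball of radius $R$ about the origin, and that $2\kappa^2\Delta/\varepsilon\le R$. By Theorem 5 and induction on $T$, every trajectory with $\|x(0)\|\le R/\kappa$ stays in $\mathcal X$. Its tracking error satisfies $\limsup_{t\to\infty}\|x(t)\|\le2\kappa^2\Delta/\varepsilon$.

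## 6. Conclusion

This paper determined, up to absolute constants, how many operating points must share a Lyapunov matrix for stability to follow. For unrestricted matrices and large dimension, the answer is $n\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$. Below this order, a ReLU controller can pass every test and still sustain a periodic orbit. Above it, the closed loop is asymptotically stable, even though a common Lyapunov matrix may not exist.

The main limitation is that the hypothesis concerns all $k$-tuples of states, and no efficient procedure is given for enforcing it during training. The absolute constants, and the power of $\kappa$ in Theorem 5, have not been optimized.
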